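# Using Analytic Centers to Measure the Value of Multiple Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many calls are saved when a separation oracle returns a batch of cuts. The feasible set lies in $[-R,R]^n$ and contains a ball of radius $\varepsilon$. Let $L=\log(nR/\varepsilon)$ and $\ell=\log(nL)$. We give a polynomial analytic center method that is nearly optimal for every class of batches of at most $n$ cuts, in the following sense. If the method needs $T$ calls, with $T$ above a constant, then an oracle that reuses the normals of those batches forces $\Omega(T/\ell)$ calls on every algorithm, even a randomized one. This oracle may change signs, withhold an arbitrarily small fixed fraction of each batch, and increase $L$ by a constant factor.

If each batch has at most $q$ cuts, on disjoint sets of at most $k\ge2$ variables, then only $O(nL(\ell/q)^{1/(k-1)})$ calls can return $q$ cuts. For $k=2$, $q\le n/8$ and $R/\varepsilon\ge n^{10}$, this is optimal within a factor $O(\ell/\log 2q)$. At the same precision, the center of gravity method can consume $\Omega(nL)$ batches of about $n/2$ such cuts. The proofs relate multiple cuts to locally decodable codes.

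**Key words:** Cutting plane, analytic center, multiple cuts, oracle complexity, locally decodable codes.

## 1 Introduction

This paper is concerned with the number of oracle calls needed for the convex feasibility problem when a call may return many cuts. With one cut per call, the answer is of order $nL$ at high precision. This order is attained by the center of gravity method (Ref. 1) and by the volumetric method (Ref. 2). Atkinson and Vaidya (Ref. 3) obtained $O(nL^2)$ using analytic centers.

Practical methods add many cuts at once, but the analysis has not explained the benefit. Ye's bound (Ref. 4) grows with the number $q$ of cuts per call. Goffin and Vial (Ref. 5) and Mitchell and Ramaswamy (Ref. 6) showed how to recenter in $O(q\log q)$ Newton steps, the former by solving an auxiliary problem and the latter by selectively orthonormalizing the cuts.

Two points in Ref. 6 motivate our work. The first is the observation, drawn from Ref. 7, that in combinatorial optimization it helps to add sparse cuts that share no variables. The second occurs in the proof of Theorem 5.2 of that paper, where the total number of cuts is bounded by $O(nL^2)$ regardless of $q$. Such a bound would mean that $q$ cuts are worth about $q$ calls. It cannot hold for every oracle, as our Theorem 5.2(ii) shows. So we ask which batches of cuts save calls, how many they save, and which center should be queried to obtain the saving.

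We show that one variant of the method of Ref. 3 essentially answers the last question for all classes of batches at once. With the batches weighted equally, any long run of the method can be converted into a comparably long lower bound for all algorithms, using the normals seen in that run. The conversion loses a factor $O(\ell)$, a constant factor in $L$, the signs of the normals, and a small fraction of each batch (Theorem 4.1).

We then consider cuts on disjoint sets of at most $k$ variables. For $k=2$, the method with unit weights receives only $O(nL\ell)$ cuts in total, however they are divided among the calls. For general $k$, a suitably weighted call with $q$ cuts is worth at least $q^{1/(k-1)}$ ordinary calls, up to logarithmic factors (Theorem 5.1). We know of no earlier bound for such oracles that is logarithmic in $1/\varepsilon$ and improves with $q$. The choice of center matters here. When $L$ is a large enough constant multiple of $\log n$, our method receives $O(\log^2 n)$ batches of about $n/2$ disjoint two-variable cuts, while the center of gravity method may receive $\Omega(n\log n)$ (Theorem 5.3).

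These bounds count the calls at which large batches are returned. No oracle can return two orthogonal cuts at points just outside a smooth part of the boundary, and calls that return single cuts remain subject to the bound of Ref. 1.

The link between the upper and lower bounds is a sequence of vectors, each of which can be detected by most cuts of one batch despite the presence of the later vectors. For sparse disjoint cuts, this is an ordered analogue of a locally decodable code (Ref. 8) in the approximate real form of Ref. 9. Our rules for dropping and rescaling cuts, and the determinant argument in Lemma 3.3, come from Ref. 3. Shifted cuts are used in Ref. 2, and comparing final slacks with the shifts is also used in the single-cut method of Ref. 10. Theorem 4.1 is similar in spirit to the universality of mirror descent (Ref. 11).

In §2 we fix notation. The method is presented in §3, and its near optimality is proved in §4. Sparse cuts are treated in §5, and §6 contains our conclusions.

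## 2 Preliminaries

Let $n\ge3$, and let $C\subseteq[-R,R]^n$ be a convex set containing a ball of radius $\varepsilon$ with center $x^*$. Given $x$, the oracle either accepts it, which ends the run, or returns a *batch*. This is a set of between $1$ and $n$ unit vectors $w$ such that $w^Ty\ge w^Tx$ for all $y\in C$. Hence $w^T(x^*-x)\ge\varepsilon$. The answers may depend on earlier queries. A *separation oracle* accepts exactly the points of $C$, but our upper bounds hold whatever the reason for acceptance.

To weight a batch, we may repeat each of its cuts the same number of times. The resulting *list* always has length at most $2(nL)^2$. Logarithms are natural, and $\ell\le2L$.

Let $F$ be the logarithmic barrier of a bounded polytope with nonempty interior, and let $F^*$ be its minimum. Define
$$\lambda(x)=\big(\nabla F(x)^T\nabla^2F(x)^{-1}\nabla F(x)\big)^{1/2}.$$
The following result is standard (Ref. 12).

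**Theorem 2.1** *If $\lambda=\lambda(x)<1$, then $F(x)-F^*\le-\lambda-\log(1-\lambda)$. From any interior point $x$, the damped Newton method reaches a point with $\lambda\le1/10$ in $O(1+F(x)-F^*)$ steps.*

We call $x$ an *approximate center* if $\lambda(x)\le1/10$. Such a point minimizes $F$ to within $\delta:=1/100$.

We need two other lemmas.

**Lemma 2.1** *Let $\Sigma_t=\Sigma_{t-1}+g_tg_t^T$ be $n\times n$ matrices with $I\preceq\Sigma_0$ and $\Sigma_T\preceq e^DI$. Then $g_t^T\Sigma_{t-1}^{-1}g_t\ge1$ for at most $2nD$ values of $t$.*

**Proof:** Each such step at least doubles the determinant, which stays in $[1,e^{nD}]$. $\square$

The second is a standard continuity bound for conditional entropy; see Ref. 13.

**Lemma 2.2** *Let $U$ take at most $n$ values. If two laws for $(U,Y)$ are within total variation distance $\theta\le1$, then their conditional entropies $H(U|Y)$ differ by at most $\theta\log(en/\theta)$.*

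**Proof:** The bound increases with $\theta$, so assume that the distance equals $\theta$. Write each law as a mixture with weights $1-\theta$ and $\theta$, with a common first component of conditional entropy $H_0$. Let $E$ indicate the component. For either law, $H(U|Y,E)$ lies between $(1-\theta)H_0$ and $(1-\theta)H_0+\theta\log n$. Also $0\le H(U|Y)-H(U|Y,E)\le H(E)\le\theta\log(e/\theta)$. $\square$

## 3 The Cutting Plane Method

Fix $0<\gamma\le1/12$ and put $A=e^{3/\gamma}$. Implied constants may depend on $\gamma$. Each stored cut $j$ has a unit normal $a_j$, an affine slack function $s_j$ with gradient $a_j$, and a scale $\kappa_j>0$. The potential function is
$$\Phi(x)=-\sum_{i=1}^n\log\Big(1-\frac{x_i^2}{R^2}\Big)-\sum_j\log\frac{s_j(x)}{A\kappa_j}.$$
Up to a constant, this is the logarithmic barrier of the box and the stored cuts. To *back off* cut $j$ at a point $z$ means to set $\kappa_j:=s_j(z)$ and then add the constant $\kappa_j$ to $s_j$.

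**Back-Off Procedure**

**Step 0:** Start with the box and no cuts.

**Step 1:** Find an approximate center $x$. Set $E=\{j:s_j(x)>2A\kappa_j\}$ and $\sigma_j=a_j^T\nabla^2\Phi(x)^{-1}a_j/s_j(x)^2$.

**Step 2:** If some $j\in E$ has $\sigma_j\le1/16$, drop one such cut and go to Step 1.

**Step 3:** If $E\neq\emptyset$, back off all cuts in $E$ at $x$ and go to Step 1.

**Step 4:** Call the oracle at $x$, and STOP if it accepts. Otherwise, for each $w$ in the list, add a cut with slack $s(y)=w^T(y-x)$. Find an approximate center $x^+$ of the enlarged system. Back off the new cuts at $x^+$ and go to Step 1.

Every cut has slack at least $\varepsilon$ at $x^*$, so all the centers exist. Once a cut has been backed off, it satisfies
$$s_j(x^*)\ge\kappa_j. \tag{1}$$

Let $d_t=x^+-x$ be the step taken at call $t$, so that $\|d_t\|_\infty\le2R$. Let $N\ge1$ be the number of cuts added so far, counting repetitions, and define
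$$\Lambda=L+\log N,\qquad \rho=\frac{\varepsilon}{3(N+2n)}.$$

**Lemma 3.1** *Suppose that a set $E$ of cuts is backed off at an approximate center $z$. Let $\Psi$ be the sum of the other terms of the potential. Then the new potential satisfies*
$$\Phi^*\ge\Psi(z)+|E|\log(A/4)-3\delta\ge\Psi(z)+(1-\gamma/2)|E|\log A.$$

**Proof:** Let $s_j$ denote the slacks before backing off, and let $\kappa_j=s_j(z)$. For $y$ in the domain of the new potential, put $r_j=(s_j(y)+\kappa_j)/\kappa_j>0$. At $z'=(y+2z)/3$ we have $s_j(z')=\kappa_j(1+r_j)/3>0$. Since $z$ minimizes $\Psi-\sum_E\log s_j$ to within $\delta$,
$$\Psi(z')\ge\Psi(z)+\sum_E\log\frac{1+r_j}{3}-\delta.$$
Convexity gives $\Psi(y)\ge3\Psi(z')-2\Psi(z)$. Since $((1+r)/3)^3\ge r/4$, it follows that
$$\Psi(y)\ge\Psi(z)+\sum_E\log(r_j/4)-3\delta.$$
The new potential at $y$ is $\Psi(y)-\sum_E\log(r_j/A)$, which proves the first inequality. The second holds because $\log4+3\delta<3/2=(\gamma/2)\log A$. $\square$

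**Lemma 3.2** *Whenever Step 1 is entered, at least $(1-\gamma/2)N-nL$ cuts are stored, and Step 3 has performed $O(N+nL)$ individual back-offs.*

**Proof:** Initially $\Phi^*=0$. In Step 4, the function $\Psi$ of Lemma 3.1 is the old potential. In Step 3, the terms belonging to $E$ are negative at $x$. In both cases $\Psi(z)$ is at least the old value of $\Phi^*$. Thus every back-off raises $\Phi^*$ by at least $(1-\gamma/2)\log A$ per cut.

Dropping cut $j$ raises $\Phi(x)$ by at least $\log2$. The Hessian remains at least $15/16$ times its old value, so the new decrement is at most $(1/10+1/4)\sqrt{16/15}<0.4$. By Theorem 2.1, $x$ is within $0.12$ of the new minimum. Hence $\Phi^*$ increases.

If $m\le N$ cuts are stored, (1) gives $\Phi^*\le\Phi(x^*)\le nL+m\log A$. Both claims follow. $\square$

In particular, Steps 1–3 cannot cycle forever.

**Lemma 3.3** *Every scale is at least $\rho$. At most $O(n\Lambda)$ of the stored cuts have ever been backed off in Step 3.*

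**Proof:** Suppose that the enlarged system in Step 4 has $m'\le N+2n$ inequalities, and let $j$ be a new cut. Move from $x^+$ to $(1-1/m')x^++x^*/m'$. Each slack retains at least a fraction $1-1/m'$ of its value, and slack $j$ becomes at least $\varepsilon/m'$. The barrier cannot fall by more than $\delta$, so $-\delta\le1+\log(m'\kappa_j/\varepsilon)$. Hence $\kappa_j\ge\rho$. Step 3 only increases scales.

Number the stored cuts that have undergone Step 3 by the time at which they last did so, breaking ties arbitrarily. Using their present scales, define
$$G_j=R^{-2}I+\sum_{i\le j}\frac{a_ia_i^T}{(2A\kappa_i)^2}.$$
Let $x$ be the center at which cut $j$ was last backed off. Then $s_j(x)=\kappa_j$. Each cut $i<j$ either was backed off for the last time at the same moment, or already had its present scale and was not in $E$. In both cases $s_i(x)\le2A\kappa_i$. Therefore $\nabla^2\Phi(x)\succeq G_{j-1}$ at that moment.

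Since $\sigma_j>1/16$, we obtain $\det G_j\ge(1+1/(64A^2))\det G_{j-1}$. On the other hand, $\det G_j/\det G_0\le(1+NR^2/\rho^2)^n=e^{O(n\Lambda)}$. $\square$

We can now describe the structure of a long run. Put $K=(4A+1)^2/\gamma$. A cut $w$ from call $t$ has $w^Td_t\ge\rho$, by Lemma 3.3. We call it *good* if
$$V(w):=\sum_{u>t}\min\Big\{1,\Big(\frac{w^Td_u}{w^Td_t}\Big)^2\Big\}\le K,$$
where the sum is over the calls completed so far.

**Theorem 3.1** *There is a constant $c_1$ such that, if $N\ge c_1n\Lambda$ at the end of a Step 4, then at least $(1-2\gamma)N$ of the cuts added are good.*

**Proof:** Call a cut *fresh* if it is still stored and has never undergone Step 3. By Lemmas 3.2 and 3.3, at least $(1-\gamma)N$ cuts are fresh if $c_1$ is large enough. A fresh cut $w$ from call $t$ has scale $\kappa=w^Td_t$.

Consider call $u$, at which $N_u$ cuts are added. Let $\Phi$ be the potential before the call, and let $z=(x+x^+)/2$. The new slacks at $z$ are half their values at $x^+$. Hence $\Phi(x^+)\le\Phi(z)+N_u\log2+\delta$. Also $\Phi(x)\le\Phi(z)+\delta$, so
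$$\Phi(x)+\Phi(x^+)-2\Phi(z)\le N_u. \tag{2}$$

Every term of $\Phi$ contributes a nonnegative amount to the left side. Let $w$ be a fresh cut from an earlier call, with slacks $s$ at $x$ and $s'$ at $x^+$, and put $b=|w^Td_u|=|s-s'|$. Since $E$ is empty in Step 4, we have $s\le2A\kappa$. Thus $w$ contributes
$$-\log\Big(1-\frac{b^2}{(s+s')^2}\Big)\ge\Big(\frac b{4A\kappa+b}\Big)^2\ge\frac{\min\{1,b^2/\kappa^2\}}{(4A+1)^2}.$$
Summing (2) over $u$ shows that $V(w)$, summed over fresh cuts, is at most $(4A+1)^2N$. So at most $\gamma N$ fresh cuts fail to be good. $\square$

The constant $K$ can be reduced by keeping only some of the calls.

**Lemma 3.4** *Let $0<\eta<1$. Let $\mathcal T$ be a set of calls, each having a good cut, with weights $f_t\ge0$. There is a subset $\mathcal S\subseteq\mathcal T$ carrying at least a fraction $\gamma\eta/(2K)$ of the weight, with the following property. For each $t\in\mathcal S$, a list $W_t$ containing at least a fraction $1-2\gamma$ of the good cuts of call $t$ satisfies*
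$$\sum_{u\in\mathcal S,\,u>t}(w^Td_u)^2\le\eta\,(w^Td_t)^2\qquad(w\in W_t). \tag{3}$$

**Proof:** Sample each call in $\mathcal T$ independently with probability $\gamma\eta/K$. For a good cut $w$, the part of $V(w)$ coming from sampled calls exceeds $\eta$ with probability at most $\gamma$. If it does not exceed $\eta$, then none of its terms is truncated.

With probability at least $1/2$, at most a fraction $2\gamma$ of the good cuts of call $t$ exceed $\eta$. This event is independent of whether $t$ is sampled. Let $\mathcal S$ consist of the sampled calls for which it occurs. The expected weight of $\mathcal S$ is as required. $\square$

It is convenient to express (3) with matrices. Let $B,D\ge1$. A *$B$-chain of range $D$* is a sequence as in Lemma 2.1, together with nonempty sets $W_t$ of nonzero vectors such that
$$(w^Tg_t)^2\ge B\,w^T\Sigma_{t-1}w\qquad(w\in W_t). \tag{4}$$
By the Cauchy–Schwarz inequality and Lemma 2.1, a chain has length at most $2nD$. Omitting some of the updates leaves a chain.

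For constant $B$, Lemma 3.4 with $\eta=1/(2B)$ gives a $B$-chain of range $O(\Lambda)$. To see this, take $\Sigma_0=I$ and use the vectors $g=d_t/(\rho\sqrt\eta)$, $t\in\mathcal S$, in reverse order. For $w\in W_t$, the matrix $\Sigma$ preceding the update satisfies
$$w^T\Sigma w\le1+(w^Td_t)^2/\rho^2\le2\eta(w^Tg)^2.$$

**Corollary 3.1** *If every list has length at most $Q$, the procedure stops with $N=O(QnL)$. In particular, $\log N=O(\ell)$ and $\Lambda=O(L)$.*

**Proof:** If $N\ge c_1n\Lambda$, then at least $N/(2Q)$ calls have a good cut. This gives a $1$-chain of length $\Omega(N/Q)$. So $N=O(Qn(L+\log N))$ at all times, and we may take $Q\le2(nL)^2$. $\square$

The work between calls is also polynomial. Recentering takes $O(1)$ Newton steps after a drop. After backing off a set $E$, the current point is within $|E|\log2+3\delta$ of the minimum, by Lemma 3.1. Thus Step 1 uses $O(N+nL)$ Newton steps altogether. Finding $x^+$ is the restart problem of Ref. 5. The polytope is explicit and contains a ball of radius $\varepsilon$, so standard path following (Ref. 12) also finds $x^+$ in a number of steps polynomial in $n$ and $L$.

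## 4 Near Optimality for Every Class of Batches

We first construct an oracle from vectors that behave as in (3). Put $M=2\lceil2/\gamma\rceil$. Let $\xi_1,\xi_2,\ldots$ be independent and uniform on the $M$ odd integers of absolute value less than $M$. We count the output of an algorithm as a query, and regard an algorithm that has stopped as repeating its last query.

**Lemma 4.1** *Let $0<\varepsilon'\le R/2$, and let $d_1,\ldots,d_T$ satisfy $M\sum_t\|d_t\|_\infty\le R/2$. Let $W_t$ be nonempty finite sets of unit vectors with $|w^Td_t|\ge4\sqrt n\,\varepsilon'$ for $w\in W_t$. Suppose that, with probability at least $9/10$,*
$$\Big|\sum_{u>t}\xi_uw^Td_u\Big|\le\tfrac12|w^Td_t|\quad\text{for all }t\text{ and all }w\in W_t. \tag{5}$$
*Then there is a random cube in $[-R,R]^n$ of half-width $\varepsilon'$, with a separation oracle, having the following property. For every randomized algorithm, with probability at least $1/2$, each of the first $\lceil T/4\rceil$ calls is answered by at least a fraction $1-\gamma$ of one of the sets $W_t$, up to signs.*

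**Proof:** Put $X_t=\sum_{u\le t}\xi_ud_u$, and center the cube at $X_T$. The oracle keeps a counter $t$, initially zero. Given a query $x$, it increments $t$ and calls $w\in W_t$ *clear* if
$$|w^T(X_t-x)|\ge|w^Td_t|.$$
If at least a fraction $1-\gamma$ of $W_t$ is clear, the oracle returns the clear vectors, signed so that $w^T(X_t-x)>0$. Otherwise the trial fails, and the oracle increments $t$ again.

Suppose that (5) holds. Then each returned vector has $w^T(X_T-x)\ge2\sqrt n\,\varepsilon'$, so it strictly separates $x$ from the cube. If (5) fails, or once the counter is exhausted, the oracle instead returns a violated facet of the cube or accepts.

Now analyze the trials as though they were carried out whether or not (5) holds. The query at trial $t$ is independent of $\xi_t$. Given the past, each $w$ is unclear for at most one value of $\xi_t$. Hence fewer than $1/\gamma\le M/4$ values cause failure. The expected number of failures is at most $T/4$, so with probability at least $2/3$ more than $T/4$ trials succeed. Finally, $2/3-1/10>1/2$. $\square$

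**Theorem 4.1** *Run the procedure with each cut in a batch of size $q_t$ repeated $\lceil nL/q_t\rceil$ times. Suppose that it receives $T$ batches. Then $T=O(nL)$.*

*If $T$ exceeds a constant depending on $\gamma$, there is an $\varepsilon'>0$ with $\log(nR/\varepsilon')=O(L)$, and a random set in $[-R,R]^n$ containing a ball of radius $\varepsilon'$, with a separation oracle, for which the following holds. For every randomized algorithm, with probability at least $1/2$, each of the first $\Omega(T/\ell)$ calls is answered by at least a fraction $1-11\gamma$ of one of the $T$ batches, up to signs.*

**Proof:** Put $Q=nL$. Each list has length between $Q$ and $2Q$, so $TQ\le N\le2TQ$. Corollary 3.1 gives $T=O(nL)$ and $\Lambda=O(L)$.

For $T$ above a constant, Theorem 3.1 applies, and at most $4\gamma TQ$ cuts are not good. So in at least $T/2$ calls, at least a fraction $1-8\gamma$ of the list is good. Apply Lemma 3.4 to these calls, with equal weights and
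$$\eta=\frac1{8M^2\log(20N)}.$$
Then $|\mathcal S|=\Omega(T/\ell)$. All cuts of a batch have the same multiplicity, so each $W_t$ contains at least a fraction $1-10\gamma$ of the distinct normals of its batch.

By (3) and Hoeffding's inequality, a given $w$ violates (5), with the calls restricted to $\mathcal S$, with probability at most $2\exp(-1/(8M^2\eta))=1/(10N)$. Hence (5) holds with probability at least $9/10$. Now apply Lemma 4.1 to the vectors $d_t/(4MT)$, $t\in\mathcal S$, with $\varepsilon'=\rho/(16MT\sqrt n)$. $\square$

Thus, suppose that some algorithm is guaranteed to receive at most $T^*$ batches from a given class. Suppose also that its guarantee allows sign changes, the omission of a fraction $11\gamma$ of each batch, and a constant factor increase in $L$. Then our procedure receives $O(1+\ell T^*)$ batches from any oracle whose answers lie in that class. It does not need to know the class.

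## 5 Implications for Sparse Cuts

Call a batch *$k$-disjoint* if its normals have pairwise disjoint supports of size at most $k$. In this section $\gamma=1/12$, so all constants are absolute.

### 5.1 Upper Bounds

The first lemma is an analogue, for chains, of the bounds for two-query codes in Refs. 9, 14 and 15. The preliminary normalization follows Ref. 9. The rest of the argument must deal with vectors whose lengths change along the chain.

**Lemma 5.1** *There is a constant $B_0$ such that every $B_0$-chain of range $D$ in $\mathbb R^n$ with $2$-disjoint sets $W_t$ satisfies $\sum_t|W_t|=O(nD\log(2nD))$.*

**Proof:** Consider a $B$-chain with $B\ge16$. Write $\Sigma_0$ as the Gram matrix of $n$ vectors. Appending the coordinate $g_t(i)$ to the $i$th vector at each step gives vectors with Gram matrix $\Sigma_t$. Let $v_{t,i}$ be these vectors normalized to length one, and put $\alpha_{t,i}=g_t(i)/\sqrt{\Sigma_{t-1}(i,i)}$. Then
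$$(v_{t-1,i},\alpha_{t,i})=\sqrt{1+\alpha_{t,i}^2}\;v_{t,i},\qquad\sum_t\log(1+\alpha_{t,i}^2)\le D. \tag{6}$$
At most $2nD$ pairs $(t,i)$ have $|\alpha_{t,i}|>1$. Discard the cuts that meet such a pair; by disjointness there are at most $2nD$ of them. By (4), every remaining cut has exactly two variables.

*An upper bound on information.* Let $U$ be uniform on $\{1,\ldots,n\}$. Independently, let $\mu$ have density $1/(D|\mu|)$ on $1\le|\mu|\le e^{D/2}$. Let $Y_t$ be $\mu v_{t,U}$ plus an independent standard Gaussian vector.

At step $t$, write $Y=Y_{t-1}$, and let $Y'$ be $\mu\alpha_{t,U}$ plus an independent standard Gaussian variable. Consider the conditional mutual information
$$\mathcal I_t=\mathcal I(U;Y'|Y)=H(U|Y)-H(U|Y,Y').$$
Multiplying $\mu$ by $\sqrt{1+\alpha^2}$ changes its law by at most $\log(1+\alpha^2)/D$ in total variation. By (6), the laws of $(U,(Y,Y'))$ and $(U,Y_t)$ are therefore within a distance $\theta_t$, where $\sum_t\theta_t\le1$. Lemma 2.2 gives
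$$\mathcal I_t\le H(U|Y_{t-1})-H(U|Y_t)+\theta_t\log(en/\theta_t).$$
Summing, and using concavity and $T\le2nD$,
$$\sum_t\mathcal I_t\le\log n+\log(enT)=O(\log(2nD)). \tag{7}$$

*The contribution of one cut.* Let $w\in W_t$ be a remaining cut with support $\{i,j\}$. Write $(v,\alpha)$ for $(v_{t-1,i},\alpha_{t,i})$ and $(v',\alpha')$ for $(v_{t-1,j},\alpha_{t,j})$. We may interchange $i$ and $j$. Since $\mu$ is symmetric, we may also change the sign of $(v',\alpha')$. After scaling $w$, condition (4) then reads
$$|\alpha-c\alpha'|\ge\sqrt B\,\beta,\qquad\beta:=\|v-cv'\|,$$
for some $0<c\le1$. Here $\beta^2=w^T\Sigma_{t-1}w\ge w_i^2=1/\Sigma_{t-1}(i,i)\ge e^{-D}$. Since $1-c\le\beta$, we have
$$\|v-v'\|\le2\beta,\qquad|\alpha-\alpha'|\ge(\sqrt B-1)\beta,\qquad\beta\le2/\sqrt B.$$
Put $r=B^{-1/4}/\beta$. Then $B^{1/4}/2\le r\le e^{D/2}/2$. Define the events
$$S_w=\{U\in\{i,j\},\ r\le v^TY\le2r\},\qquad S'_w=\{U\in\{i,j\},\ r\le\mu\le2r\}.$$
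We have $\Pr(S'_w)=2\log2/(nD)$. Below, $o(1)$ denotes a quantity that tends to zero as $B\to\infty$, uniformly in everything else.

For $U\in\{i,j\}$ we have $v^TY=c_U\mu+\zeta$, where $\zeta$ is standard Gaussian, $c_i=1$, and $1-2\beta^2\le c_j\le1$. Given $U$ and $\zeta$, each of the two events confines $\mu$ to an interval of length at most $2r$. The density of $\mu$ is at most $1/D$. So the part of either event on which $|\zeta|>\sqrt r$ has probability $O(re^{-r/2})/(nD)$. When $|\zeta|\le\sqrt r$, the endpoints of the two intervals agree to within factors $1+o(1)$. Hence the symmetric difference of the events has probability $o(1)/(nD)$, and the two conditional laws are within total variation distance $o(1)$.

Given $S'_w$, the index $U$ is uniform on $\{i,j\}$ and independent of $\mu$. Since $\mu\|v-v'\|\le4B^{-1/4}$, we have $H(U|Y,S'_w)=\log2-o(1)$. On the other hand, $Y'-\alpha v^TY$ is a centered Gaussian of variance at most $2$, plus a shift. The shift is zero if $U=i$. If $U=j$, it has absolute value
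$$\mu|\alpha'-\alpha c_j|\ge B^{-1/4}(\sqrt B-1-2\beta),$$
which tends to infinity. So $U$ can be recovered from $(Y,Y')$ with error probability $o(1)$, and $H(U|Y,Y',S'_w)=o(1)$.

By Lemma 2.2, the same estimates hold given $S_w$. Thus, for a sufficiently large constant $B=B_0$,
$$\Pr(S_w)\ge\frac1{nD},\qquad\mathcal I(U;Y'|Y,S_w)\ge\frac12.$$

*Adding the contributions.* For a fixed $t$, the events $S_w$ are disjoint. Let $\Pi$ record which of them, if any, occurs. Since $\Pi$ is a function of $(U,Y)$, the chain rule gives
$$\mathcal I_t\ge\mathcal I(U;Y'|Y,\Pi)\ge\sum_w\Pr(S_w)\,\mathcal I(U;Y'|Y,S_w).$$
So each remaining cut contributes at least $1/(2nD)$ to the sum in (7). $\square$

Larger supports are reduced to size two by a random restriction, a technique that originates in Ref. 8.

**Lemma 5.2** *Let $B_1=(1+\sqrt{2B_0})^2$ and $k\ge2$. Consider a $B_1$-chain of range $D$ in which every $W_t$ is $k$-disjoint and has at least $q$ elements. Its length satisfies*
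$$T=O\Big(nD\,\big(\log(2nD)/q\big)^{1/(k-1)}\Big).$$

**Proof:** Put $p=(8\log(2nD)/q)^{1/(k-1)}$. If $p\ge1$, use $T\le2nD$. Otherwise, place each variable in a set $J$ independently with probability $p$, and let $F$ be the complement of $J$.

Let $S_t$ be the Schur complement of the $J$ block of $\Sigma_t$, so that $I\preceq S_t\preceq e^DI$. Writing $\Sigma=\Sigma_{t-1}$ and $g=g_t$, block elimination gives $S_t=S_{t-1}+hh^T$, where
$$h=\frac{g_F-\Sigma_{FJ}\Sigma_{JJ}^{-1}g_J}{\sqrt{1+\tau}},\qquad\tau=g_J^T\Sigma_{JJ}^{-1}g_J.$$
By Lemma 2.1, at most $2|J|D$ steps have $\tau\ge1$.

Consider a step with $\tau<1$ and a cut $w\in W_t$. With $z=w_J+\Sigma_{JJ}^{-1}\Sigma_{JF}w_F$, we have
$$w^T\Sigma w=z^T\Sigma_{JJ}z+w_F^TS_{t-1}w_F,\qquad w^Tg=z^Tg_J+\sqrt{1+\tau}\,w_F^Th.$$
The Cauchy–Schwarz inequality gives $|z^Tg_J|\le(w^T\Sigma w)^{1/2}$. By (4),
$$(w_F^Th)^2\ge B_0\,w^T\Sigma w\ge B_0\,w_F^TS_{t-1}w_F.$$
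In particular, $w_F\neq0$.

Each $w_F$ has at most two nonzero entries with probability at least $p^{k-2}$, independently within a batch. Call a step *rich* if it has at least $qp^{k-2}/2$ such cuts. Since $qp^{k-2}=8\log(2nD)/p\ge8$, Chebyshev's inequality shows that each step is rich with probability at least $1/2$.

The rich steps with $\tau<1$ give a $B_0$-chain with $2$-disjoint sets. By Lemma 5.1, their number is $O(nD\log(2nD)/(qp^{k-2}))=O(pnD)$. Taking expectations gives $T/2\le2pnD+O(pnD)$. $\square$

**Theorem 5.1** *Let $k\ge2$, and suppose that call $t$ returns a $k$-disjoint batch of $q_t$ cuts.*

*(i) Run the procedure without repeating cuts. If every $q_t\le q$, then*
$$\sum_tq_t=O\big(q\,nL\,(\ell/q)^{1/(k-1)}\big).$$
*So only $O(nL(\ell/q)^{1/(k-1)})$ calls return $q$ cuts. For $k=2$, the total number of cuts is $O(nL\ell)$.*

*(ii) If instead each cut of call $t$ is repeated $\lceil nq_t^{1/(k-1)}/q_t\rceil$ times, then*
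$$\sum_tq_t^{1/(k-1)}=O\big(nL\,\ell^{k/(k-1)}\big).$$

**Proof:** Both bounds are immediate if $N<c_1n\Lambda$, so assume that Theorem 3.1 applies.

(i) Weight each call by its number of good cuts. Lemma 3.4 gives a $B_1$-chain of range $O(L)$ with $\sum_t|W_t|=\Omega(N)$. For $k=2$, apply Lemma 5.1. For $k\ge3$, Lemma 5.2 shows that the steps with $2^i\le|W_t|<2^{i+1}$ contain $O(2^inL(\ell/2^i)^{1/(k-1)})$ cuts. These bounds grow geometrically with ratio at least $\sqrt2$. Sum them over $2^i\le q$.

(ii) Put $f_t=q_t^{1/(k-1)}$. The list of call $t$ has length between $nf_t$ and $2nf_t$. The calls in which at least half the list is good contain at least $2N/3$ cuts, so they carry a constant fraction of $\sum_tf_t$. Lemma 3.4 gives a $B_1$-chain of range $O(L)$ that also carries a constant fraction, and in which $W_t$ has at least $q_t/3$ distinct normals. By Lemma 5.2, the steps with $2^i\le q_t<2^{i+1}$ have total weight $O(nL\ell^{1/(k-1)})$. There are $O(\ell)$ values of $i$. $\square$

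### 5.2 Lower Bounds

Linear locally decodable codes over the reals give lower bounds directly. We use the Hadamard code, an affine plane code of the kind used in Ref. 16, and a real form of the matching vector codes of Ref. 17.

The last construction needs the following theorem of Grolmusz (Ref. 18). For large $h$, there are $\exp(\Omega(\log^2h/\log\log h))$ pairs $(u_t,v_t)$ of vectors in $\mathbb Z_6^h$ such that $u_t^Tv_{t'}=0$ in $\mathbb Z_6$ exactly when $t=t'$.

**Theorem 5.2** *Let $R/\varepsilon\ge n^{10}$. In each case below there is a random instance, with a separation oracle, on which every randomized algorithm, with probability at least $1/2$, receives the stated number of $k$-disjoint batches of $q$ cuts before finding a feasible point.*

*(i) If $k=2$ and $q\le n/8$, the number is $\Omega(nL\log(2q)/q)$.*

*(ii) If $k\ge4q$ and $q\le\sqrt n/6$, the number is $\Omega(nL)$.*

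*(iii) If $k=6$, $q\le n/72$ and $n$ is large, the number is $L\exp(\Omega((\log\log n)^2/\log\log\log n))$.*

**Proof:** Suppose that we have vectors $d_1,\ldots,d_\nu$ with $\|d_t\|_\infty\le1$, and $k$-disjoint batches $W_t$ of size at least $2q$, such that
$$|w^Td_t|\ge\frac1{2\sqrt n},\qquad w^Td_u=0\quad(w\in W_t,\ u\ne t). \tag{8}$$
The $d_t$ are linearly independent, so $\nu\le n$. Recall that $M=48$.

Apply Lemma 4.1 with $\varepsilon'=\varepsilon$ to the vectors $R(4M)^{-j-1}d_t/n$, for $0\le j<j_0$ and $1\le t\le\nu$, in order of increasing $j$. Pair each vector with its batch $W_t$. Condition (5) always holds, since $M\sum_{j\ge1}(4M)^{-j}<1/2$. The other hypotheses hold if $(4M)^{j_0-1}\le R/(32Mn^2\varepsilon)$, which allows $j_0=\Omega(L)$. Truncating each answer to $q$ cuts, we obtain $\Omega(\nu L)$ batches.

It remains to construct (8). In cases (i) and (ii), we repeat the construction on as many disjoint blocks of variables as will fit.

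(i) Let $m$ be minimal with $2^{m-1}\ge2q$. Index a block by $z\in\{\pm1\}^m$, and put $d_t(z)=z_t$. Let $W_t$ contain $(e_z-e_{z'})/\sqrt2$ for each unordered pair differing only in position $t$. This gives $\nu=m\lfloor n/2^m\rfloor=\Omega(n\log(2q)/q)$.

(ii) Choose a prime $p\in[2q,4q]$. Index a block by the $p^2$ points and the $p^2$ nonvertical lines of $\mathbb Z_p^2$. For a point $P$, let $d_P$ be the indicator of $P$ and the lines through it. For each such line $\Gamma$, put the vector
$$p^{-1/2}\Big(e_\Gamma-\sum_{P'\in\Gamma\setminus\{P\}}e_{P'}\Big)$$
in $W_P$. These $p$ vectors have disjoint supports of size $p$ and satisfy (8). We obtain $\nu\ge n/4$.

(iii) Let $h=\lfloor\log_6n\rfloor$. Index the variables by $z\in\mathbb Z_6^h$, and put $d_t(z)=\cos(\pi u_t^Tz/3)$. Let $W_t$ consist of the normalized indicators of the cosets of the subgroup generated by $v_t$. There are at least $n/36$ cosets, each of size at most $6$. On each coset, $d_t$ is a constant of absolute value at least $1/2$. Every other $d_u$ sums to zero on the coset, because a nontrivial character does. $\square$

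Part (i) matches Theorem 5.1(i) up to a constant whenever $\ell=O(\log 2q)$. Part (ii) shows that disjoint supports alone give no saving for $q\le\sqrt n/6$. Part (iii) shows that a $q$-fold saving up to logarithmic factors is impossible for $k=6$. For $k=3$ and $q$ proportional to $n$, our upper bound has the same exponent as Woodruff's bound for three-query linear codes over arbitrary fields (Ref. 19).

### 5.3 The Center of Gravity Method

Consider the method that queries the centroid of the current polytope and keeps every inequality as the oracle returns it, including deep cuts.

**Theorem 5.3** *Let $n\ge4$ be even and $\varepsilon\le n^{-10}$. There is an instance in $[0,1]^n$, containing a ball of radius $\varepsilon$, on which the center of gravity method receives $\Omega(nL)$ consecutive $2$-disjoint batches, each with at least $n/2-1$ cuts.*

**Proof:** Put $\theta=1/n^2$, and let $c$ denote the current centroid. The first four answers are as follows, for all applicable $i$.

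1. At $c=(1/2,\ldots,1/2)$, return $x_{2i}\ge x_{2i-1}$.
2. At $c=(1/3,2/3,\ldots,1/3,2/3)$, return $x_{2i}\le(1+\theta)x_{2i-1}$.
3. The polytope is now a product of identical triangles, so $c_{2i+1}<c_{2i}$. Return $x_{2i+1}\ge x_{2i}$.
4. The function $x_{2i+1}-x_{2i}$ is now nonnegative on the polytope and equals $1$ at a point of the form $(0,\ldots,0,1,\ldots,1)$. Its value at the centroid is therefore at least $1/(n+1)>\theta$. Return $x_{2i+1}\le(1+\theta)x_{2i}$.

The polytope is now $P_1$, where
$$P_h=\{x:\ x_1\ge0,\ \ x_i\le x_{i+1}\le(1+\theta)x_i\ \ (i<n),\ \ x_n\le h\}.$$
This is a pyramid with apex $0$. Its centroid has $c_n=hn/(n+1)$, so $c_1\ge(1+\theta)^{-n}c_n\ge e^{-2/n}h$.

At each later call, return the $n$ inequalities $x_i\le c_1$. Each is violated or tight at $c$, and together they replace $P_h$ by $P_{c_1}$. After $t$ such calls, $h\ge e^{-2t/n}$.

The set $P_h$ contains a ball of radius $h/(12n^2)$ about the point with $x_i=(h/2)(1+\theta/2)^{i-n}$. So after $t=\lfloor(n/2)\log(1/(13n^2\varepsilon))\rfloor=\Omega(nL)$ calls, its interior still contains a ball of radius $\varepsilon$. Take this ball as $C$. $\square$

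By Theorem 5.1(i), our procedure receives only $O(L\ell)$ batches of this size from any oracle whose batches are $2$-disjoint.

## 6 Conclusions

An analytic center method that backs off and drops cuts makes nearly the best possible use of multiple cuts, in the sense of Theorem 4.1. The steps it takes to restart after each batch supply the proof, since in a long run they form a code from which a hard instance can be built. For disjoint cuts on two variables, $q$ cuts are worth $q$ calls up to a logarithmic factor, which gives some theoretical support to the practice described in Refs. 6 and 7.

We have not determined the correct exponent for $k\ge3$. The proof of Theorem 5.2 shows that any improvement would also bound the dimension of codes satisfying (8). We also do not know whether the withheld fraction in Theorem 4.1 can be removed. The constants in our analysis are large, and we make no claim about computational performance.
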